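# Polynomial Models with Exponential Degree Growth Diverge from Most Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial models are widely used in system identification, and they often diverge in simulation. Recent stability certificates for kernel predictors exclude them, but a failed certificate does not show that a model is unstable. This article determines the typical growth of the solutions of a polynomial model $x_{t+1}=F(x_t)$, in any dimension and with arbitrary real coefficients. Let $\lambda$ be the exponential growth rate of the degree of the iterates of $F$. If $\lambda>1$, then $|x_t|=\exp(\lambda^{t+o(t)})$ for a fraction of the initial states in the ball of radius $R$ that tends to one as $R\to\infty$. Consequently, a polynomial map whose solutions are all bounded has zero topological entropy on every compact invariant set. For single-output NARX predictors with periodic inputs along which no coefficient vanishes, we compute $\lambda$ explicitly, and it exceeds one whenever the predictor is nonlinear in the past outputs. The proof constructs an escape-rate function by means of the complex Monge–Ampère equation.

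## I. Introduction

A model that is fitted for one-step prediction is often used for simulation, where its own outputs are fed back. Polynomial models are a standard choice. They include NARX models [2], polynomial state-space models [3], and the nonlinear vector autoregressions used to reproduce chaotic signals [4]. Their tendency to diverge is well known, and it has also been studied for noisy autoregressions [5].

Scandella, Bin and Parisini [1] give conditions on a kernel under which the learned predictor is stable. They show that no nonlinear polynomial kernel meets these conditions [1, Prop. 8]. They also observe that the conditions may be conservative, and they propose looking for weaker ones. This leaves a basic question: which polynomial models could *any* global stability certificate accept?

It is tempting to answer that the terms of highest degree dominate far from the origin. This argument fails because those terms can cancel under iteration. For instance, the map

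$$F(x,y)=\Big(\tfrac12(y+x^2),\ \tfrac12x-\tfrac14(y+x^2)^2\Big)$$

is globally asymptotically stable, since it becomes linear in the coordinates $(x,y+x^2)$. Moreover, the iterates of a polynomial map can send a ball to thinner and thinner sets, on which leading terms say little.

We show that one algebraic quantity decides the typical growth. It is the *dynamical degree* $\lambda=\lim_t(\deg F^t)^{1/t}$, whose logarithm is the algebraic entropy of [6]. For every real polynomial map with $\lambda>1$, the relation

$$\lim_{t\to\infty}\tfrac1t\log\log|F^t(x)|=\log\lambda$$

holds on a set of real initial states of asymptotic density one. The map need not be invertible, proper or of full rank. Thus subexponential degree growth is necessary even for boundedness of the free runs. In particular, every polynomial map with positive entropy on a compact invariant set diverges from most initial states. This contrasts with continuous time, where the Lorenz equations are polynomial, chaotic and bounded.

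The closest earlier results belong to complex dynamics. Escape-rate functions, also called Green functions, are classical for Hénon maps [7] and for maps with $\deg F^t=(\deg F)^t$ [8]. Planar maps are treated in [9] through adapted compactifications. In higher dimension, degree growth is described in [10] under a gap condition. Xie [11] proves recursive inequalities for the degrees of general dominant rational maps and applies them to arithmetic heights. To our knowledge, the equality of escape rate and dynamical degree was not known for general polynomial maps in dimension three or more, even for complex initial states.

Several ideas in the proof come from elsewhere. Comparing three instants by means of a gap between dynamical degrees follows [11]. Combining Yau's theorem [14] with a pointwise inequality and the Cauchy–Schwarz inequality is due to Xiao and Popovici [12], [13], and concentrating Monge–Ampère mass goes back to Demailly [15]. Normalizing a divergent series is Patterson's device [16]. The new ingredient is an inequality at finite scales that holds uniformly over all smooth nonnegative plurisubharmonic functions (Proposition 1). This uniformity lets us pass from degrees to trajectories, and from complex states to real ones.

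*Paper organization.* Section II states the problem. Section III presents the three steps of the argument, and Section IV derives the main theorem. Section V treats NARX predictors. The longer proofs are in the Appendix.

*Notations.* The Euclidean norm is $|\cdot|$, the $t$th iterate of $F$ is $F^t$, and $F^{-t}$ denotes preimages. We abbreviate plurisubharmonic as *psh*. On every space $\mathbb C^k$ we set

$$\phi(z):=1+\tfrac12\log(1+|z|^2),\qquad \omega:=dd^c\phi,$$

where $dd^c=\frac i\pi\partial\bar\partial$, so that $\int\omega^k=1$. For $r\ge1$, the set $B(r):=\{z\in\mathbb C^n:\phi(z)\le r\}$ is a ball with radius of order $e^r$. The letter $C$ denotes constants that may change from line to line. A polynomial map $P$ satisfies $\phi\circ P\le(\deg P)\phi+C$.

## II. Problem Formulation

We consider the model

$$x_{t+1}=F(x_t),\qquad x_t\in\mathbb R^n,\tag{1}$$

where $F$ is a real polynomial map, also regarded as a map of $\mathbb C^n$.

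The system that [1] associates with a predictor $f$ of order $m$ reads, in input-output form,

$$\Sigma(f):\qquad y_t=f(y_{t-m},\dots,y_{t-1},v_{t-m},\dots,v_t)+\varepsilon_t,\tag{2}$$

with input $v$ and error $\varepsilon$. Suppose that $f$ is polynomial and that $v$ and $\varepsilon$ have period $\ell$. Then the map that advances $m$ consecutive outputs by $\ell$ steps has the form (1). The same holds for several outputs and for polynomial state-space models. Bounded-input-bounded-state (BIBS) stability, the weak asymptotic gain property of [1], and input-to-state stability (ISS) each require all solutions of this map to be bounded.

Let $d_t:=\max\{1,\deg F^t\}$. Since $d_{t+s}\le d_td_s$, the following limit exists.

**Definition 1.** The *dynamical degree* of $F$ is $\lambda:=\lim_t d_t^{1/t}=\inf_{t\ge1}d_t^{1/t}$.

**Definition 2.** A measurable set $\mathcal E\subseteq\mathbb R^n$ has *density* $\beta$ if the fraction of the volume of $\{|x|\le R\}$ that it occupies tends to $\beta$ as $R\to\infty$.

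Given $\sigma>\lambda$, choose $N$ with $d_N<\sigma^N$ and iterate the inequality $\phi\circ F^N\le d_N\phi+C$. This gives

$$\phi\circ F^t\le C_\sigma\,\sigma^t\phi\qquad\text{on }\mathbb C^n,\text{ for all }t\ge0.\tag{3}$$

The problem is to show that real solutions attain the rate allowed by (3).

## III. Methodology

Assume $\lambda>1$. We proceed in three steps.

- **S1.** We bound a psh function on a large set by a small multiple of its values on a set that includes a forward and a backward image of a ball.
- **S2.** We use this bound to construct a nonzero function $h$ with $h\circ F=\lambda h$ and almost logarithmic growth.
- **S3.** We show that such slow growth forces $h$ to be positive at most real points.

Step S1 is the following result, proved in Appendix B.

**Proposition 1.** *Let $\lambda>1$. There exist $\mu\in(1,\lambda)$, $c\in(0,1)$ and $C_0\ge1$ with the following property. For all $\tau>1$ and $\eta>0$, there exist $N\in\mathbb N$, $L\ge1$ and $\rho_0$ such that, for all $\rho\ge\rho_0$ and all smooth psh functions $g\ge0$ on $\mathbb C^n$,*

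$$\sup_{F^n(B(c\rho))}g\ \le\ C_0\sup_{B(C_0)}g+\eta\sup_{\Omega(\rho)}g,\tag{4}$$

*where*

$$\Omega(\rho):=B(2\rho)\ \cup\ F^{N+n}\big(B((\tau/\lambda)^N\rho)\big)\ \cup\ \Big[B(L\rho)\cap F^{-N}\big(B((\tau\mu)^N\rho)\big)\Big].$$

The essential points are that $\mu<\lambda$ and that $\rho_0$ does not depend on $g$. Applying (4) to weighted sums of the functions $\phi\circ F^t$ yields Step S2 (Appendix C).

**Proposition 2.** *Let $\lambda>1$. There exist continuous psh functions $h_j$ on $\mathbb C^n$, with $0\le h_j\le C\phi^2$ uniformly in $j$, such that $h:=\limsup_jh_j$ has the following properties:*

**A.** *$h\circ F=\lambda h$ everywhere.*

**B.** *For each $\kappa>1$, there is $C_\kappa$ with $h\le C_\kappa\phi^\kappa$.*

**C.** *$h$ is not almost everywhere zero on $\mathbb C^n$.*

A nonzero psh function can vanish on $\mathbb R^n$, as $|\operatorname{Im}z|$ does. Property B excludes this, and gives Step S3 (Appendix D).

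**Proposition 3.** *For $h$ as in Proposition 2, the set $\{x\in\mathbb R^n:h(x)>0\}$ has density one.*

## IV. Divergence of Polynomial Models

The three steps lead to the main result.

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial map with dynamical degree $\lambda$. Every solution of (1) satisfies*

$$\limsup_{t\to\infty}\tfrac1t\log\log(e+|x_t|)\le\log\lambda.$$

*For all $x_0$ in a set of density one,*

$$\lim_{t\to\infty}\tfrac1t\log\log(e+|x_t|)=\log\lambda.\tag{5}$$

*Proof.* The first claim follows from (3), and it implies the second if $\lambda=1$. Let $\lambda>1$ and $h(x_0)>0$. For every $\kappa>1$, Proposition 2 gives

$$\lambda^th(x_0)=h(x_t)\le C_\kappa\,\phi(x_t)^\kappa.$$

Hence $\liminf_t\frac1t\log\phi(x_t)\ge\kappa^{-1}\log\lambda$. Letting $\kappa\downarrow1$ proves (5) at $x_0$. Proposition 3 completes the proof. ∎

**Corollary 1.** *If the set of initial states with bounded solutions does not have density zero, then $\lambda=1$. This applies, in particular, when that set contains a nonempty open cone.*

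The next corollary, proved in Appendix E, concerns models of chaotic systems.

**Corollary 2.** *Suppose that $F$ has topological entropy $H>0$ on a compact set $K\subset\mathbb R^n$ with $F(K)\subseteq K$. Then $\lambda\ge e^{H/n}>1$, so the solutions diverge doubly exponentially from a set of density one. In particular, a polynomial map whose solutions are all bounded has zero entropy on every compact invariant set.*

**Remark 1.** The conclusion $\lambda=1$ cannot be strengthened to bounded degrees. The map $F(x,y)=(x/2,xy)$ is globally asymptotically stable, since $y_t=2^{-t(t-1)/2}x_0^ty_0$, and it has $d_t=t+1$. Also, density one cannot be strengthened to almost everywhere, because a map with $\lambda>1$ may have an attracting equilibrium.

## V. Polynomial Kernels and NARX Predictors

### A. Periodic inputs

For one output, $\lambda$ can be read from the monomials of the predictor. Write

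$$f=\sum_{\alpha\in\mathcal A}c_\alpha(v_{t-m},\dots,v_t)\,y_{t-1}^{\alpha_1}\cdots y_{t-m}^{\alpha_m},$$

where the $c_\alpha$ are nonzero polynomials. We call $f$ *nonlinear in the outputs* if $\sum_j\alpha_j\ge2$ for some $\alpha\in\mathcal A$. For $\alpha\ne0$, let $\theta_\alpha$ be the positive solution of $\sum_j\alpha_j\theta^{-j}=1$. Let $\theta$ be the largest of these numbers. If $f$ is nonlinear in the outputs, then $\theta>1$.

**Proposition 4.** *Let $f$ be polynomial and nonlinear in the outputs. Let $v$ and $\varepsilon$ have period $\ell$, and suppose that no $c_\alpha$ vanishes at any time along $v$. Then the period map of (2) has dynamical degree $\theta^\ell$. For initial outputs in a set of density one in $\mathbb R^m$,*

$$|(y_t,\dots,y_{t+m-1})|=\exp\big(\theta^{t+o(t)}\big).$$

The proof is in Appendix F. For example, if the only nonlinear term is a nonzero multiple of $y_{t-1}y_{t-2}$, then $\theta$ is the golden ratio. Neither the size of this coefficient nor the linear part changes the rate.

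**Corollary 3.** *Let $f=f_1+f_2$, where $f_1$ is polynomial and nonlinear in the outputs, and $f_2$ is bounded. Then $\Sigma(f)$ has an unbounded solution with bounded $v$ and $\varepsilon$. Hence it is neither BIBS stable nor ISS.*

*Proof.* Almost every input of period $m+1$ meets the assumption of Proposition 4 for $f_1$. An unbounded solution of $\Sigma(f_1)$ with zero error solves $\Sigma(f)$ with the bounded error $\varepsilon_t=-f_2$. ∎

Thus, for nonlinear output feedback, the exclusion of polynomial kernels in [1] is not caused by conservatism. Adding a Gaussian kernel does not remove the obstruction.

### B. Random errors

With one output, noise produces divergence from every initial state. The following complement has a separate, elementary proof (Appendix G). See [5] for earlier results on transience.

**Proposition 5.** *Fix a constant input, and suppose that the resulting polynomial $f$ has degree at least two in the past outputs. If the $\varepsilon_t$ are i.i.d. Gaussian with positive variance, then $|(y_t,\dots,y_{t+m-1})|\to\infty$ almost surely, from every initial state.*

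## VI. Concluding Remarks

The growth of the degree of a polynomial model determines the doubly exponential growth rate of most of its real solutions. Any learning method that guarantees globally bounded simulations within this class must therefore return models with $\lambda=1$.

Theorem 1 is asymptotic and gives no radius beyond which divergence prevails. It leaves room for models that are stable on a bounded operating region. It covers constant and periodic inputs, whereas random errors are treated here only for one output. Effective radii and a stochastic version for several outputs are left open.

## Appendix

### A. Standard facts

General references are [17]–[19].

**(F1) Comparison of masses.** Let $u_i,v_i$, $1\le i\le q$, be continuous psh functions on $\mathbb C^q$ with $u_i\le v_i+C\le C'\phi$. Then

$$\int dd^cu_1\wedge\dots\wedge dd^cu_q\le\int dd^cv_1\wedge\dots\wedge dd^cv_q<\infty.$$

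Indeed, for large $M$, the function $\max\{u_i,v_i+\epsilon\phi-M\}$ equals $u_i$ on a given ball and $v_i+\epsilon\phi-M$ near infinity. Apply Stokes' theorem to one factor at a time. Comparison with $C'\phi$ gives finiteness, and one then lets $\epsilon\to0$.

**(F2) Compactness.** Let $u_j$ be psh on $\mathbb C^q$, with $\limsup_j\max_{K'}u_j\le\beta$ for every compact $K'$. Suppose that $\max_Ku_j\ge\alpha$ for a fixed compact $K$. Then a subsequence converges in $L^1_{\rm loc}$ to a constant in $[\alpha,\beta]$. This combines the compactness theorem for psh functions, Hartogs' lemma and Liouville's theorem.

**(F3) Yau's theorem [14].** Let $\Theta_0$ be a Kähler form on $\mathbb P^q$. Every smooth positive volume form with the same integral as $\Theta_0^q$ equals $(\Theta_0+dd^c\varphi)^q$, for some smooth $\varphi$ with $\Theta_0+dd^c\varphi>0$.

**(F4) Projections and coverings.** Let $Y\subseteq\mathbb C^n$ be an irreducible algebraic variety of dimension $q$. There is a linear map $\pi:\mathbb C^n\to\mathbb C^q$ with $|y|\le C(1+|\pi y|)$ on $Y$. Its restriction to $Y$ is a finite branched covering. It extends holomorphically near the projective closure of $Y$, so $\pi^*\omega\le C\omega$ on $Y$. A polynomial map $\mathbb C^q\to Y$ of generic rank $q$ is a finite unbranched covering over the complement of a proper algebraic subset.

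**(F5) Pointwise inequality [13].** Let $\alpha,\beta\ge0$ and $\Theta>0$ be $(1,1)$-forms on $\mathbb C^q$. Identifying top-degree forms with their densities,

$$\Theta^q\cdot(\alpha^p\wedge\beta^{q-p})\le\binom qp(\alpha^p\wedge\Theta^{q-p})\cdot(\Theta^p\wedge\beta^{q-p}).$$

After $\alpha$ is diagonalized with respect to $\Theta$, this reduces to $\sum_Ka_Kb_K\le\sum_Ka_K\sum_Kb_K$ for nonnegative numbers.

### B. Proof of Proposition 1

The first lemma bounds a supremum by a mass. The second bounds that mass.

**Lemma 1.** *Let $Y\subseteq\mathbb C^n$ be an irreducible algebraic variety of dimension $q\ge1$. There is $C_0$ such that, for all $\rho\ge C_0$ and all smooth psh $g\ge0$ on $\mathbb C^n$,*

$$\sup_{Y\cap B(\rho/2)}g\le C_0\sup_{B(C_0)}g+C_0\,\rho\int_{Y\cap\{\phi<\rho\}}dd^cg\wedge\omega^{q-1}.$$

*Proof.* Take $\pi$ from (F4). Let $u(w)$ be the sum of $g$ over $Y\cap\pi^{-1}(w)$, with multiplicities. Then $u\ge0$ is psh and $dd^cu=\pi_*(dd^cg|_Y)$.

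Let $M(r)$ be the mean of $u$ on the sphere $|w|=e^r$. For $r\ge0$, the Lelong–Jensen formula gives

$$M(r)-M(0)\le Cr\int_{|w|\le e^r}dd^cu\wedge\omega^{q-1}.$$

Since $u\ge0$, Poisson's inequality gives $u\le CM(r)$ on $\{|w|\le e^r/2\}$.

Take $r=3\rho/4$. For large $\rho$, the set $Y\cap B(\rho/2)$ projects into $\{|w|\le e^r/2\}$, and $Y\cap\{|\pi|\le e^r\}\subseteq\{\phi<\rho\}$. The claim follows from $\pi^*\omega\le C\omega$ on $Y$ and $M(0)\le C\sup_{B(C)}g$. ∎

**Lemma 2.** *Let $P,Q:\mathbb C^q\to\mathbb C^n$ be polynomial maps, with $P$ of generic rank $q$. On $\mathbb C^q$, set $\phi_0:=\phi$, $\phi_1:=\phi\circ P$, $\phi_2:=\phi\circ Q$ and $\omega_i:=dd^c\phi_i$. Let $1\le p\le q$, $\delta\in(0,1]$, $a\ge\delta\deg P$ and $b>0$. Define*

$$I:=\int\omega_2^p\wedge\omega_0^{q-p},\qquad J:=\int\omega_2^p\wedge(\delta\omega_1+b\omega_2)^{q-p},$$

*and assume $I>0$. There is $\rho_0$ such that the following holds for all $\rho\ge\rho_0$. If $G\ge0$ is smooth and psh on $\mathbb C^q$, and*

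$$G\le\rho\quad\text{on}\quad\{a\phi_0\le\rho\}\cup\{\phi_1\le2\rho\}\cup\{\delta\phi_1+b\phi_2\le\rho\},\tag{6}$$

*then*

$$\int_{\{\phi_1<\rho\}}dd^cG\wedge\omega_1^{q-1}\le32\cdot46^q\,\frac{a^pJ}{\delta^{q-1}I}.\tag{7}$$

*Proof.* Throughout, "large $\rho$" refers to a threshold that depends only on $P,Q,p,\delta,a,b$.

*1) Fixed data.* We have $J>0$, since $I>0$ and $\omega_1>0$ almost everywhere. Choose $\epsilon_1>0$ so small that $\psi:=\delta\phi_1+b\phi_2+\epsilon_1\phi_0$ satisfies

$$\int\omega_2^p\wedge(dd^c\psi)^{q-p}\le2J.$$

Choose a smooth compactly supported $\chi_0:\mathbb C^q\to[0,1]$ such that

$$\nu:=\frac2I\,\chi_0\,\omega_2^p\wedge\omega_0^{q-p}$$

is a probability measure.

Apply (F4) to the Zariski closure of $P(\mathbb C^q)$, and put $\Pi:=\pi\circ P$. There is a nonzero polynomial $s$ such that $\Pi$ is a finite unbranched covering over $\{s\ne0\}$. After an affine change of coordinates in the target, $s$ has no zero in the closed unit ball. Then $K_0:=\{|\Pi|\le1\}$ is compact, and $\phi_1-\log^+|\Pi|$ is bounded.

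*2) Moving the mass.* Fix a large $\rho$ and a function $G$ satisfying (6). Let $\chi_1:\mathbb C^q\to[0,1/2]$ be smooth and nonzero, with compact support

$$S\subset\{\phi_1<\rho,\ s\circ\Pi\ne0\}.$$

Rescale $s$ so that $|s|\le1$ on $\{|w|\le e^{3\rho/2}\}$. Choose $\gamma>0$ with $\gamma\log|s\circ\Pi|\ge-1/15$ on $S$. The open set

$$\mathcal O:=\{1<|\Pi|<e^{3\rho/2},\ \gamma\log|s\circ\Pi|>-1\}$$

is bounded, because $\Pi$ is proper over $\{s\ne0\}$. For large $\rho$, we have $S\subset K_0\cup\mathcal O$ and $K_0\cup\overline{\mathcal O}\subset\{\phi_1\le2\rho\}$. Define the compact set

$$X:=K_0\cup\overline{\mathcal O}\cup\{a\phi_0\le\rho\}\cup\{\psi\le\rho\},$$

and choose $\epsilon_2>0$ with $\epsilon_2\phi_0\le\rho$ on $X$.

Let $E$ be a smooth strictly psh function that equals $G+\delta\phi_1+\epsilon_2\phi_0$ on an open ball containing $X$, and equals $M\phi_0-M'$ outside a larger ball. A regularized maximum provides such a function for suitable constants $M,M'$. Then $dd^cE$ extends to a Kähler form on $\mathbb P^q$. By (6) and $a\ge\delta\deg P$, for large $\rho$,

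$$0\le E\le4\rho\quad\text{on }X.$$

Set

$$\beta:=\int\chi_1(dd^cE)^q\ \ge\ \delta^{q-1}\int\chi_1\,dd^cG\wedge\omega_1^{q-1}.\tag{8}$$

By (F3), there is $U=E+\varphi$, with $\varphi$ smooth on $\mathbb P^q$ and $\max\varphi=0$, such that $\Theta:=dd^cU$ is Kähler and

$$\Theta^q=(1-\chi_1)(dd^cE)^q+\beta\nu.\tag{9}$$

On $\mathbb P^q\setminus S$, equation (9) gives

$$dd^c\varphi\wedge\sum_{j=0}^{q-1}\Theta^j\wedge(dd^cE)^{q-1-j}\ge0.$$

This is a linear elliptic inequality for $\varphi$. By the strong maximum principle, $\varphi$ attains its maximum at some $z_1\in S$. Therefore

$$U\le4\rho\ \text{ on }X,\qquad U(z_1)\ge0.\tag{10}$$

*3) A lower bound for $U$.* We claim that $\max_{K_0}U>-16\rho$. Suppose otherwise. Then $z_1\in\mathcal O$. Consider

$$W:=\frac{U+16\rho}{20\rho}+\gamma\log|s\circ\Pi|-\frac{2}{3\rho}\log|\Pi|.$$

At each point of $\partial\mathcal O$, one of the equalities $|\Pi|=1$, $|\Pi|=e^{3\rho/2}$ or $\gamma\log|s\circ\Pi|=-1$ holds. In each case $W\le0$.

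On the curve $\mathcal O\cap\Pi^{-1}(\mathbb C\,\Pi(z_1))$, the function $\log|\Pi|$ is harmonic, so $W$ is subharmonic. Hence $W(z_1)\le0$. On the other hand, for large $\rho$,

$$W(z_1)\ge\frac45-\frac1{15}-\frac23-\frac C\rho>0.$$

This contradiction proves the claim.

The sets $\{a\phi_0\le\rho\}$ exhaust $\mathbb C^q$ as $\rho\to\infty$, and $U/\rho\le4$ on them. It follows that, for large $\rho$ and all choices made in Step 2,

$$\nu(T)\ge\tfrac12,\qquad T:=\{U>-17\rho\}\cap\{\chi_0>0\}.\tag{11}$$

Indeed, otherwise there would be counterexamples $U_j$ with $\rho_j\to\infty$. By (F2), a subsequence of $U_j/\rho_j$ would converge in $\nu$-measure to a constant in $[-16,4]$, which is impossible.

*4) Two upper bounds.* For large $\rho$, both $23a\phi_0$ and $23\psi$ are smaller than $\rho$ on the support of $\chi_0$. Define

$$U_0:=\begin{cases}\max\{U,\ 23a\phi_0-18\rho\}&\text{on }\{a\phi_0\le\rho\},\\ 23a\phi_0-18\rho&\text{elsewhere.}\end{cases}$$

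By (10), this function is continuous and psh. It equals $U$ on the open set $T$. The same construction works with $\psi$ in place of $a\phi_0$. Applying (F1) to the two functions gives

$$\int_T\Theta^p\wedge\omega_0^{q-p}\le(23a)^p,\qquad\int_T\omega_2^p\wedge\Theta^{q-p}\le2\cdot23^{q-p}J.\tag{12}$$

*5) Conclusion.* We have $\Theta^q\ge\beta\nu$ by (9), and $\omega_2^p\wedge\omega_0^{q-p}\ge(I/2)\nu$ by definition. Apply (F5) to $\omega_2$, $\omega_0$ and $\Theta$, take square roots, and integrate over $T$. The Cauchy–Schwarz inequality, (11) and (12) give

$$\frac{\beta I}{8}\le\frac{\beta I}2\,\nu(T)^2\le2\binom qp23^qa^pJ.$$

Thus $\beta\le16\cdot46^qa^pJ/I$. In (8), let $\chi_1$ increase to $1/2$ on $\{\phi_1<\rho,\ s\circ\Pi\ne0\}$. Since $\{s\circ\Pi=0\}$ has measure zero, we obtain (7). ∎

*Proof of Proposition 1.* The Zariski closures of the sets $F^t(\mathbb C^n)$ are irreducible and nested, and they remain constant once two consecutive ones agree. Hence they equal a single variety $Y$ for $t\ge n$. Its dimension $q$ is positive, since $\lambda>1$.

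Choose a point $z$ at which $DF^n(z)$ has rank $q$ and $DF^n(z)z\ne0$. Choose a $q$-dimensional linear subspace that contains $z$ and is transversal to the kernel of $DF^n(z)$. Identify it isometrically with $\mathbb C^q$, and let $P_0:\mathbb C^q\to Y$ be the restriction of $F^n$. Every map $F^t\circ P_0$ then has generic rank $q$.

Fix $c\in(0,1)$ with $\phi\circ F^n\le\phi/(2c)$. Then

$$F^n(B(c\rho))\subseteq Y\cap B(\rho/2).\tag{13}$$

For $1\le k\le q$, define

$$D_k(N):=\int_Y\big((F^N)^*\omega\big)^k\wedge\omega^{q-k}.$$

Pulling back by $P_0$ and using (F1) gives $D_k(N)\le Cd_N^k$. Next, apply Lemma 1 to $g=\phi\circ F^N$, use (13), divide by $\rho$ and let $\rho\to\infty$. This gives $C_0D_1(N)\ge c\,d_{N+n}\ge c\lambda^N$.

Let $\lambda_k:=\limsup D_k(N)^{1/N}$, where $N$ runs through the powers of two. We have shown that $\lambda_1=\lambda$ and $\lambda_k\le\lambda^k$. Let $p$ be the largest index with $\lambda_p=\lambda^p$. Then there is $\mu\in(1,\lambda)$ with

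$$\lambda_{p+k}\le\lambda^p\mu^k\qquad(0\le k\le q-p).\tag{14}$$

From now on, $N\to\infty$ along powers of two for which $D_p(2N)=\lambda^{2pN}e^{o(N)}$.

Given $\tau>1$, we apply Lemma 2 with

$$P=F^N\circ P_0,\quad Q=F^{2N}\circ P_0,\quad a=(\lambda/\tau)^N,\quad\delta=a/d_{N+n},\quad b=(\tau\mu)^{-N}.$$

Note that $\delta\le1$ and $\delta=\tau^{-N}e^{o(N)}$. Let $\Delta$ be the number of preimages under $P$ of a generic point of $Y$. By (14),

$$J=\Delta\sum_{k=0}^{q-p}\binom{q-p}k\delta^{q-p-k}b^kD_{p+k}(N)\le\Delta\,\tau^{-(q-p)N}\lambda^{pN}e^{o(N)}.$$

Since $\phi\circ P_0\le d_n\phi+C$, (F1) gives $I\ge d_n^{-q}D_p(2N)>0$. Hence the right side of (7) is at most $\Delta\,\tau^{-N}e^{o(N)}$. Fix $N$ so that it is at most $\Delta\eta/C_0$, and set $L:=1/\delta$.

Let $H:=\sup_{\Omega(\rho)}g$. If $H=0$, then (4) follows from (13). Otherwise, $G:=(\rho/H)\,g\circ P$ satisfies (6). The change of variables by $P$ turns (7) into

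$$\frac\rho H\,\Delta\int_{Y\cap\{\phi<\rho\}}dd^cg\wedge\omega^{q-1}\le\frac{\Delta\eta}{C_0}.$$

Lemma 1 and (13) now give (4). ∎

### C. Proof of Proposition 2

*1) A recursive inequality.* Consider a locally bounded function

$$g=\sum_{t\ge0}w_t\,\phi\circ F^t,\qquad w_0=1,\qquad1<\sigma_-\le\frac{w_t}{w_{t+1}}\le\sigma_+.$$

It satisfies $g\ge1$ and

$$\sigma_-(g-\phi)\le g\circ F\le\sigma_+g.\tag{15}$$

Consequently, $g\circ F^k\le\sigma_+^kg$ and $g\le\sigma_-^{-k}g\circ F^k+C_k\phi$, where $C_k$ does not depend on the weights.

Put $A(r):=\sup_{B(r)}g$, and fix $\eta:=c^2/(10+2\lambda^{2n})$. Given $\tau>1$, apply Proposition 1 to the partial sums of $g$, with $\rho=r/c$, and pass to the limit. There are $r_0\ge C_0$ and $C_1$, depending only on $F$ and $\tau$, such that

$$A(r)\le C_0A(r_0)+C_1r+(\mathcal TA)(r)\qquad(r\ge r_0),\tag{16}$$

where

$$(\mathcal TA)(r):=\eta\Big[A(2r/c)+\sigma_+^{N+n}A\big((\tau/\lambda)^Nr/c\big)+\sigma_-^{-N}A\big((\tau\mu)^Nr/c\big)\Big].$$

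We take $r_0$ so large that all arguments of $A$ are at least one.

Suppose that $\kappa\in[1,2]$ and

$$(\tau\mu)^\kappa\le\sigma_-\le\sigma_+\le(\lambda/\tau)^\kappa.\tag{17}$$

Then

$$\mathcal T(r^\kappa)\le\eta c^{-2}(5+\lambda^{2n})\,r^\kappa=\tfrac12r^\kappa.\tag{18}$$

*2) Uniform growth.* Fix $\kappa\in(1,2]$ with $\mu^\kappa<\lambda$. Choose $\tau>1$ such that

$$\sigma_-:=(\tau\mu)^\kappa<\lambda<\sigma_+:=(\lambda/\tau)^\kappa.$$

For $\sigma\in[\sigma_-,\lambda)$ and $\sigma'\in(\lambda,\sigma_+]$, let $g_{\sigma,\sigma',T}$ be the series whose ratios $w_t/w_{t+1}$ equal $\sigma$ for $t<T$ and $\sigma'$ afterwards. By (3), it is continuous, psh and $O(\phi)$. Thus $Z:=\sup_{r\ge1}A(r)/r^\kappa$ is finite.

By (16) and (18), $Z\le C_0A(r_0)+C_1+Z/2$. Since $A\ge1$, we obtain

$$g_{\sigma,\sigma',T}\le C_2\Big(\sup_{B(r_0)}g_{\sigma,\sigma',T}\Big)\phi^\kappa,\tag{19}$$

where $C_2$ and $r_0$ do not depend on $\sigma,\sigma',T$.

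*3) Divergence of the series.* We claim that $\sup_{B(r_0)}g_{\sigma,\sigma',T}\to\infty$ as $T\to\infty$. These functions increase to $g:=\sum_t\sigma^{-t}\phi\circ F^t$. If the claim fails, then (19) gives $g\le C\phi^\kappa$.

Apply Step 1 to this $g$, with both ratio bounds equal to $\sigma$ and with $\tau$ replaced by $\min\{\tau,\lambda/\sigma\}$. Condition (17) now holds for both exponents $1$ and $\kappa$. By (16) and (18), there is $C_3$ such that, for all $\alpha,\beta\ge0$,

$$A(r)\le\alpha r+\beta r^\kappa\ \ \forall r\ge1\quad\Longrightarrow\quad A(r)\le\Big(C_3+\frac\alpha2\Big)r+\frac\beta2r^\kappa\ \ \forall r\ge1.$$

Iterating gives $A(r)\le2C_3r$. However, the $t$th term of the series alone gives

$$\liminf_{r\to\infty}A(r)/r\ge\sigma^{-t}d_t\ge(\lambda/\sigma)^t.$$

The right side is unbounded in $t$. This contradiction proves the claim.

*4) The limit.* Choose $\sigma_j\uparrow\lambda$ and $\sigma_j'\downarrow\lambda$ in the ranges of Step 2. By Step 3, there are $T_j$ such that $g_j:=g_{\sigma_j,\sigma_j',T_j}$ satisfies $a_j:=\sup_{B(r_0)}g_j\ge j$. Set $h_j:=g_j/a_j$. By (19), $h_j\le C_2\phi^\kappa\le C_2\phi^2$.

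Inequality (15) gives $\sigma_j(h_j-\phi/a_j)\le h_j\circ F\le\sigma_j'h_j$. Taking upper limits proves **A**.

Let $\kappa'\in(1,\kappa)$. For large $j$, Step 2 also applies to $g_j$ with the exponent $\kappa'$ and with new constants $C_2'$ and $r_0'$. Hence $h_j\le C_2'C_2(r_0')^\kappa\phi^{\kappa'}$ for large $j$. This proves **B**.

Finally, $\max_{B(r_0)}h_j=1$. By the sub-mean inequality, the integrals of the $h_j$ over a fixed larger ball are bounded away from zero. The reverse Fatou lemma proves **C**. ∎

### D. Proof of Proposition 3

The upper regularization $h^*$ of $h$ is psh. It satisfies $h\le h^*\le C\phi^{3/2}$, and it equals $h$ almost everywhere on $\mathbb C^n$. The function $M(r):=\max_{|z|\le e^r}h^*$ is convex, nondecreasing and $O(r^{3/2})$. It is positive for large $r$, by property C.

For large $r$ and all $s\ge0$, we have

$$M(r+s)\le M(r)\big(1+Cr^{-1/2}(1+s)^2\big).\tag{20}$$

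This is clear if $M$ is constant. Otherwise, $M(r)\ge r/C$ for large $r$. For $s\le r$, convexity then gives $M(r+s)-M(r)\le sM(2r)/r\le Csr^{1/2}$. For $s\ge r$, we use $M(r+s)\le Cs^{3/2}$.

Put $u_r(z):=h(e^rz)/M(r)$. By (20),

$$u_r\le u_r^*\le1+Cr^{-1/2}(1+\log^+|z|)^2.\tag{21}$$

The maximum of $u_r^*$ on the unit ball is one. Hence (F2) shows that $u_r\to1$ in $L^1_{\rm loc}(\mathbb C^n)$ as $r\to\infty$.

For $a,b\in\mathbb R^n$, the function $\zeta\mapsto h_j(a+\zeta b)$ is continuous, nonnegative, subharmonic and $o(|\zeta|)$. In the upper half-plane, it is therefore bounded by its Poisson integral. The bound $h_j\le C\phi^2$ and the reverse Fatou lemma give

$$h(a+ib)\le\int_{\mathbb R}h(a+\zeta b)\,\frac{d\zeta}{\pi(1+\zeta^2)}.\tag{22}$$

Now let $a$, $b$ and $\zeta$ be independent random variables. Take $a$ and $b$ uniform on the real balls of radii $2$ and $1$, and take $\zeta$ standard Cauchy. Set $\xi:=a+\zeta b\in\mathbb R^n$. By (22),

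$$\mathbb E\,u_r(\xi)\ge\mathbb E\,u_r(a+ib)\to1.$$

By (21), $\mathbb E(u_r(\xi)-1)^+\to0$. It follows that $\mathbb E(1-u_r(\xi))^+\to0$, and so $\mathbb P\{h(e^r\xi)=0\}\to0$.

Conditioning on $|\zeta|\le1$ shows that the density of $\xi$ is bounded away from zero on the real unit ball. Therefore the fraction of $\{x\in\mathbb R^n:|x|\le e^r\}$ on which $h$ vanishes tends to zero. ∎

### E. Proof of Corollary 2

We use Gromov's volume argument [20]. Consider the $n$-dimensional complex manifold

$$\Gamma_T:=\{(z,F(z),\dots,F^{T-1}(z)):z\in\mathbb C^n\}\subset\mathbb C^{nT}.$$

For $\epsilon\le1$, a $(T,\epsilon)$-separated subset of $K$ gives disjoint balls of radius $\epsilon/2$ centered on $\Gamma_T$. By Lelong's inequality, the part of $\Gamma_T$ in each ball has volume at least $c_n\epsilon^{2n}$, where $c_n>0$ depends only on $n$.

In these balls, all the points $F^t(z)$ lie in a fixed bounded set, on which the Euclidean Kähler form is at most $C\omega$. By (F1), the separated set therefore has at most

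$$C\epsilon^{-2n}\int\Big(\sum_{t<T}(F^t)^*\omega\Big)^n\le C\epsilon^{-2n}\Big(\sum_{t<T}d_t\Big)^n$$

elements. Hence $H\le n\log\lambda$, and Theorem 1 applies. ∎

### F. Proof of Proposition 4

Give the initial value $y_j$ the weight $\theta^j$, for $0\le j<m$. For all $\alpha\in\mathcal A$, we have $\sum_j\alpha_j\theta^{t-j}\le\theta^t$, with equality exactly when $\alpha\neq0$ and $\theta_\alpha=\theta$. By induction, $y_t$ has weighted degree at most $\theta^t$. Its part $\hat y_t$ of weight $\theta^t$ satisfies

$$\hat y_t=\sum_{\alpha:\ \theta_\alpha=\theta}c_\alpha(v_{t-m},\dots,v_t)\,\hat y_{t-1}^{\alpha_1}\cdots\hat y_{t-m}^{\alpha_m}.\tag{23}$$

Let $k$ be the largest lag that occurs in (23). It does not depend on $t$, because no coefficient vanishes.

Suppose that $\hat y_{t-1},\dots,\hat y_{t-k}$ are algebraically independent, as they are for $t=m$. By (23), $\hat y_t$ is a nonconstant polynomial in $\hat y_{t-k}$ over the field generated by the other $k-1$ of them. Hence $\hat y_t,\dots,\hat y_{t-k+1}$ are again algebraically independent. In particular, $\hat y_t\ne0$ for all $t$, and

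$$\theta^{t-m+1}\le\deg y_t\le\theta^t.$$

The period map therefore has dynamical degree $\theta^\ell$. Theorem 1 gives the claimed rate along the multiples of $\ell$. The other times follow from $\phi(x_{t+1})\le C\phi(x_t)$, where $x_t:=(y_t,\dots,y_{t+m-1})$. ∎

### G. Proof of Proposition 5

Discard the monomials whose coefficients vanish at the given input, and use the notation of Appendix F. The polynomials $\hat y_t$ do not depend on $\varepsilon$. For $t\ge m$, they depend only on the last $k$ initial values. They satisfy $\hat y_{t+1}=\hat y_t\circ\Phi$, where $\Phi:\mathbb C^k\to\mathbb C^k$ is the shift map of (23).

We first bound these leading parts from below, in the spirit of [8]. Let $\|\cdot\|$ be the supremum norm on the unit polydisc. Since $\Phi$ has generic rank $k$, the image of the unit polydisc contains a small polydisc. The Bernstein–Walsh inequality then gives $\|\hat y_{t+1}\|\ge C^{-\theta^t}\|\hat y_t\|$. Hence $\|\hat y_t\|\ge e^{-C\theta^t}$. For every sequence $\varepsilon$, the polynomial $y_t$ thus has a monomial of degree at least $\theta^{t-m+1}$ whose coefficient has modulus at least $e^{-C\theta^t}$.

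The Remez inequality of [21] states that, for a polynomial of degree at most $D$, the supremum of the modulus on $[-1,1]^m$ is at most $(8m)^D$ times its supremum on any measurable subset of half the volume. The coefficients are in turn at most $C^D$ times the supremum on the cube. Apply these bounds to $y_t(R\,\cdot)$. For a large $R$, independent of $t$ and $\varepsilon$, we find that $|y_t|>e^{\theta^t}$ on at least half of $[-R,R]^m$.

Let the initial state be uniform on this cube and independent of $\varepsilon$. With probability at least $1/2$, the inequality $|y_t|>e^{\theta^t}$ then holds infinitely often. The quantities

$$L_t:=\max_{t-m\le j<t}\theta^{-j}\log^+|y_j|$$

satisfy $L_{t+1}\le L_t+\theta^{-t}(C+\log^+|\varepsilon_t|)$, so they converge almost surely. With probability at least $1/2$, their limit is at least one, and then $|x_t|\to\infty$.

The $m$-step transition density of $x_t$ is continuous and positive. Hence the probability of divergence is bounded away from zero on every compact set of initial states. By Lévy's zero-one law, this probability, evaluated at $x_t$, tends to zero on almost every path that does not diverge. Such a path returns to some compact set infinitely often, so these paths have probability zero. ∎
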